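# Model-free output feedback vaccination law design for an age-dependent SIR model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disease eradication is studied for an age-dependent SIR model with finite life span, stationary total population and a transmission kernel lying between two positive constants. For kernels depending only on the age of the susceptible individual, Sonveaux and Winkin obtained exponential eradication for an approximation of the closed loop under a linearizing state feedback, and conjectured it for the exact one. The conjecture is proved here for their positivity-preserving gains and shown to fail for some other gains. A stronger result is then obtained for general kernels with a new law. It uses no model parameter, respects a given vaccination capacity, and measures only the total number of infected individuals, up to bounded multiplicative noise and a delay with known bound. If full capacity brings the reproduction number from above $1$ to below $1$, the infection decays exactly at the prescribed exponential rate, or at the best attainable rate when the former is out of reach. The input converges with error $O(1/t)$. Its $L^1$ norm up to time $T$ exceeds that of any admissible input with the same decay by an amount bounded in $T$.

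*Key words:* epidemiology, partial integro-differential equations, output feedback, adaptive control, input constraints, stability

## 1 Introduction

A vaccination campaign usually has to start before the transmission of the disease is well understood. Its capacity is limited, and the case counts that guide it are late and incomplete. These constraints are studied here for the age-dependent version of the SIR model of Kermack and McKendrick [5]. In this model, the densities of susceptible (S-), infected (I-) and recovered (R-) individuals obey partial integro-differential equations (PIDE), see [2], [3].

When the parameters are known, a stationary vaccination profile can be computed from the reproduction number (see e.g. [3], [9]). A feedback approach was proposed by Sonveaux and Winkin [13], whose linearizing law uses the whole state and the model coefficients. Their main result [13, Theorem 5] states exponential decay of the I-individuals for a modified closed loop, in which a Dirac mass at age zero is replaced by a function. The statement for the true closed loop is left as a conjecture [13, Remark 2]. Saturation, an optimal choice of gains and partial measurements are listed there as open questions.

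Later constrained designs, based on observers [12] or on predictive control [11], treat finitely many age classes and rely on the model. The PIDE observer of [6] requires measurements distributed in age. The adaptive laws of Walsh et al. [14] need no parameters. They concern finite-dimensional SIS networks and do not assign the decay rate. The closest controller to ours is that of Karafyllis and Krstic [4] for an age-structured chemostat, from which we take the idea of a saturated feedback on the logarithm of the output that adapts to an unknown equilibrium input. Their input removes individuals of the measured population directly, at all ages alike. Vaccination acts on the infection only through the S-individuals, with a memory of one life span.

This work first settles the conjecture of [13] for the positivity-preserving gains proposed there (Theorem 1). Its main contribution is a law that needs less information and gives more (Theorems 2 and 3). The population is assumed stationary, the kernel bounded above and away from zero, and the capacity sufficient to bring the reproduction number below $1$. From one noisy and delayed scalar measurement, the law achieves every attainable decay rate, with constants independent of the initial state. Its effort, measured by the $L^1$ norm of the vaccination rate, is minimal up to an additive constant. The proofs use adjoint eigenfunctions and relative entropies in the manner of [8]. The lower bound on the effort is a nonlinear, non-periodic relative of the geometric-mean inequality of [1].

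Section 2 introduces the model, and Section 3 derives estimates that hold for arbitrary inputs. The linearizing law is treated in Section 4 and the new law in Section 5.

## 2 Model formulation

### 2.1 SIR model

Let $L<\infty$ be the maximal age, $B>0$ the birth rate and $D=\partial_t+\partial_a$. The PIDE model is

$$
\begin{aligned}
DS&=-(\Theta+\mu+\Lambda)S, & S(t,0)&=B,\\
DI&=-(\mu+\gamma)I+\Lambda S, & I(t,0)&=0,\\
\Lambda(t,a)&=\int_0^L\beta(a,b)I(t,b)\,db,
\end{aligned}\tag{1}
$$

where the input $\Theta(t,a)$ is the vaccination rate. The R-individuals do not act on these equations and are omitted.

All coefficients are measurable. The death rate $\mu(a)\ge0$ is locally bounded on $[0,L)$, the recovery rate $\gamma(a)\ge0$ is bounded, and
$$0<\beta_-\le\beta(a,b)\le\beta_+<\infty .$$
The model of [13] is the case $\beta(a,b)=\beta(a)$. Put $m=\mu+\gamma$ and

$$P(a)=Be^{-\int_0^a\mu},\qquad N=\int P,\qquad E(a,b)=e^{-\int_a^b m},\qquad Y(t)=\int I(t,a)\,da .$$

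Integrals without limits are taken over ages in $(0,L)$. Note that

$$P(a)E(a,b)=P(b)\,e^{-\int_a^b\gamma},\qquad a\le b. \tag{2}$$

The total population has the stationary density $P$. Accordingly, an *initial state* is a measurable pair $S_0,I_0\ge0$ with $S_0+I_0\le P$ and $Y(0)>0$.

Solutions are understood along characteristics. We often use the balance
$$\frac{d}{dt}\int F\,da=\int DF\,da+F(t,0)-F(t,L),$$
which is valid when $F$ is absolutely continuous along characteristics and $DF$ is integrable on bounded time intervals.

### 2.2 Admissible vaccination laws

Fix ages $0\le a_0<a_1<L$. Let the capacity $M(a)$ be a bounded measurable function, bounded below by a positive constant on $[a_0,a_1]$ and zero elsewhere. A measurable input is *admissible* if

$$0\le\Theta(t,a)\le M(a). \tag{3}$$

Let $H(a)=\int_0^aM$ and $U=H(L)$. For $v\in[0,U]$, define $A(v)\in[a_0,a_1]$ by $H(A(v))=v$. The map $A$ is Lipschitz. Vaccination at full capacity up to age $A(v)$, and the corresponding disease-free density, are given by

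$$\Theta_v=M\,\mathbf 1_{[0,A(v)]},\qquad S_v=P\,e^{-\min(H,v)}. \tag{4}$$

The profiles $\Theta_v$ increase with $v$, and $\|\Theta_v-\Theta_{v'}\|_1=|v-v'|$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model, on the bound imposed on the input, and on the parameters $t_*,\sigma,t_0,\bar n,\bar d$ introduced later. They never depend on time, on $v$, on the initial state or on the particular input. We write $F\asymp G$ for $cG\le F\le CG$, and $O(\cdot)$ follows the same convention.

## 3 Dynamical analysis of the PIDE model

### 3.1 Well-posedness

We use the normalized variables $s=S/P$ and $i=I/P$.

**Lemma 1.** *Fix $\bar M>0$. For each initial state and each measurable input with $0\le\Theta\le\bar M$, Model (1) has a unique global solution with $S,I\ge0$ and $S+I\le P$. The function $Y$ is Lipschitz, and*

$$\dot Y=\int\Lambda S-\int mI-I(t,L)\le\beta_+NY . \tag{5}$$

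*For $a\le t$,*

$$S(t,a)=P(a)\exp\Big(-\int_0^a(\Theta+\Lambda)(t-a+\zeta,\zeta)\,d\zeta\Big), \tag{6}$$

$$I(t,a)=\int_0^aE(\zeta,a)\,(\Lambda S)(t-a+\zeta,\zeta)\,d\zeta, \tag{7}$$

$$I(t,a)\asymp P(a)\int_{t-a}^tY(\tau)\,d\tau\ \ge\ c\,aP(a)Y(t). \tag{8}$$

*For each initial state and each $T$, there is $\varepsilon>0$ such that $Y\ge\varepsilon$ on $[0,T]$ for all these inputs. Finally, for $p\in\{1,\infty\}$, two solutions with the same initial state satisfy*

$$\|(s,i)(t)-(\tilde s,\tilde i)(t)\|_p\le C_T\int_0^t\|\Theta(\tau)-\tilde\Theta(\tau)\|_p\,d\tau,\qquad t\le T. \tag{9}$$

*Proof.* The normalized equations are $Ds=-(\Theta+\Lambda)s$ and $Di=-\gamma i+\Lambda s$. For a given $\Lambda$ with values in $[0,\beta_+N]$, they are linear ODEs along characteristics, and their solution satisfies $s,i\ge0$, $s+i\le1$. This solution defines a new $\Lambda$ with values in the same interval.

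On $[0,T]$, the images of two functions $\Lambda,\tilde\Lambda$ differ at time $t$ by at most $C_T\int_0^t\|\Lambda-\tilde\Lambda\|_\infty$. The map is therefore a contraction for an exponentially weighted supremum norm, which gives existence and uniqueness. Since $|\Lambda-\tilde\Lambda|\le\beta_+B\|i-\tilde i\|_1$ for two solutions, Grönwall's inequality gives (9).

Formulas (5)–(7) follow by integration along characteristics. As $\int\mu I\le\int\mu P\le B$, we have $|\dot Y|\le C$. In (7), $\Lambda\asymp Y$, and $S\asymp P$ by (6). Together with (2), this gives the first part of (8). The second part follows from $Y(\tau)\ge e^{-\beta_+NL}Y(t)$ for $t-a\le\tau\le t$.

Since $|\dot Y|\le C$, there is $\delta\in(0,L)$, independent of the input, such that $Y\ge Y(0)/2$ on $[0,\delta]$. Suppose that $Y\ge\varepsilon$ on $[0,t']$, with $t'\ge\delta$. For $t\in[t',t'+\delta/2]$, (8) gives
$$Y(t)\ge c\,\varepsilon\delta\int_{3\delta/4}^{\delta}P .$$
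Finitely many such steps cover $[0,T]$. $\square$

**Lemma 2.** *Consider a causal feedback law with values in $[0,\bar M]$, and let $p\in\{1,\infty\}$. Assume that, for all $T,\varepsilon>0$ and all trajectories with $Y,\tilde Y\ge\varepsilon$ on $[0,T]$, the inputs it produces satisfy*

$$\|\Theta(t)-\tilde\Theta(t)\|_p\le C_{T,\varepsilon}\sup_{\tau\le t}\|(s,i)(\tau)-(\tilde s,\tilde i)(\tau)\|_p,\qquad t\le T. \tag{10}$$

*Then the closed loop has a unique global solution from every initial state, and Lemma 1 applies to it.*

*Proof.* Map an input on $[0,T]$, with values in $[0,\bar M]$, to its trajectory and then to the input produced by the law. By Lemma 1, one $\varepsilon$ serves for all these trajectories. By (9) and (10), the map is a contraction for the norm $\sup_te^{-kt}\|\Theta(t)\|_p$ when $k$ is large. $\square$

### 3.2 Growth rate of the I-individuals

We use Jentzsch's theorem [10, Theorem V.6.6] in the following form. An integral operator on $L^2(0,L)$ with a bounded, a.e. positive kernel has a positive spectral radius. This radius is an eigenvalue of the operator and of its adjoint, with a.e. positive eigenfunctions.

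**Lemma 3.** *For each $v\in[0,U]$ there are a real number $\lambda_v$ and functions $\phi_v,\psi_v$, locally absolutely continuous on $[0,L)$, such that*

$$
\begin{aligned}
\phi_v'&=-(m+\lambda_v)\phi_v+S_vf_v, & f_v(a)&=\int\beta(a,b)\phi_v(b)\,db,\\
\psi_v'&=(m+\lambda_v)\psi_v-\chi_v, & \chi_v(b)&=\int\psi_v(a)S_v(a)\beta(a,b)\,da,
\end{aligned}\tag{11}
$$

$$f_v\asymp1,\qquad\chi_v\asymp1,\qquad\phi_v(a)\asymp aP(a),\qquad\psi_v(a)\asymp\frac1{P(a)}\int_a^LP\ \le\ L-a . \tag{12}$$

*The number $\lambda_v$ is unique, and*

$$\lambda_v-\lambda_{v'}\asymp v'-v\qquad(v<v'). \tag{13}$$

*Proof.* For $\lambda\in\mathbb R$, let $r_v(\lambda)$ be the spectral radius of the operator with kernel

$$K_\lambda(a,\zeta)=S_v(\zeta)\int_\zeta^L\beta(a,b)E(\zeta,b)e^{-\lambda(b-\zeta)}db .$$

The kernel decreases with $\lambda$, and $K_\lambda\le e^{|\lambda-\lambda'|L}K_{\lambda'}$. Hence $r_v$ is nonincreasing and continuous. Pairing the adjoint eigenfunction with the constant $1$ shows that $r_v(\lambda)$ lies between the infimum and the supremum of $\int K_\lambda(a,\zeta)\,d\zeta$. By (2), uniformly in $\lambda$ and $v$,

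$$r_v(\lambda)\asymp\int_0^LP(b)\int_0^be^{-\lambda\tau}d\tau\,db .$$

The right-hand side decreases from $\infty$ to $0$. Thus $r_v(\lambda_v)=1$ for some $\lambda_v$ with $|\lambda_v|\le C$.

Let $f_v$ and $f_v^\dagger$ be positive eigenfunctions of this operator and of its adjoint. Set $\chi_v(b)=\int f_v^\dagger(a)\beta(a,b)\,da$ and

$$\phi_v(b)=\int_0^bE(\zeta,b)e^{-\lambda_v(b-\zeta)}(S_vf_v)(\zeta)\,d\zeta,\qquad
\psi_v(a)=\int_a^LE(a,b)e^{-\lambda_v(b-a)}\chi_v(b)\,db .$$

Then $f_v^\dagger=S_v\psi_v$ and (11) holds. Normalize by $\int\phi_v=\int f_v^\dagger=1$. Then $f_v$ and $\chi_v$ take values in $[\beta_-,\beta_+]$, and (12) follows from (2).

The product $\psi_v\phi_{v'}$ vanishes at $0$ and at $L$. Integrating its derivative gives

$$(\lambda_v-\lambda_{v'})\int\psi_v\phi_{v'}=\int\psi_v\,(S_v-S_{v'})\,f_{v'} .$$

Applied to two solutions with the same $v$, this proves uniqueness. For $v<v'$, we have $0\le S_v-S_{v'}\le(v'-v)P$ everywhere, and $S_v-S_{v'}\ge e^{-U}(v'-v)P$ on $(a_1,L)$. With (12), this proves (13). $\square$

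The number $r_v(0)$ is the reproduction number under the profile $\Theta_v$, and $\lambda_v$ has the sign of $r_v(0)-1$. The next lemma compares the nonlinear, time-varying system with these rates.

**Lemma 4.** *Fix $t_*>0$. For any admissible input, any $v\in[0,U]$ and $t_*\le t_1\le t_2$, put $\Delta=\log Y(t_2)-\log Y(t_1)$. Then:*

*(a) $|\Delta|\le C(1+t_2-t_1)$;*

*(b) if $\Theta\ge\Theta_v$ for $t\in(t_1,t_2)$, then $\Delta\le\lambda_v(t_2-t_1)+C$;*

*(c) if $\Theta\le\Theta_v$ for $t\in(t_1,t_2)$, then $\Delta\ge\lambda_v(t_2-t_1)-C-C\int_{t_1}^{t_2}Y$.*

*Proof.* Let $V=\int\psi_vI$. By (12), $V\le CY$. Integrating (8) against $\psi_v$ over $a\le\min(t_*,L/2)$ gives $V\ge cY$ for $t\ge t_*$. Hence $\log V=\log Y+O(1)$ for these times.

By (11), $D(\psi_vI)=\lambda_v\psi_vI-\chi_vI+\psi_v\Lambda S$ and $\int\chi_vI=\int\psi_vS_v\Lambda$. As $\psi_vI$ vanishes at both end ages,

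$$\frac{d}{dt}\log V=\lambda_v+\frac1V\int\psi_v\,(S-S_v)\,\Lambda . \tag{14}$$

The last term is $O(1)$, which gives (a). In particular, the times in $[t_1,t_1+L]$ contribute only $O(1)$ to its integral.

For $t\in[t_1+L,t_2]$, formula (6) gives $S\le S_v$ in case (b), and $S\ge S_v\big(1-\beta_+\int_{t-L}^tY\big)$ in case (c). Integration of (14) concludes the proof. $\square$

**Corollary 1.** *If $\sigma>0$ and $\sigma>-\lambda_U$, then $e^{\sigma t}Y(t)$ is unbounded for every admissible input and every initial state.*

*Proof.* Otherwise $Y$ is integrable. Lemma 4(c) with $v=U$ then bounds $e^{-\lambda_Ut}Y(t)$ away from zero, a contradiction. $\square$

Exponential eradication under (3) therefore requires $\lambda_U<0$, and its rate cannot exceed $-\lambda_U$.

## 4 Closed-loop stabilization by the linearizing state feedback

In this section $\beta(a,b)=\beta(a)$, so that $\Lambda=\beta Y$. Constraint (3) is not imposed.

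### 4.1 Feedback design

The law of [13], with gains $\tilde\alpha_1(a)$ and $\tilde\alpha_2(a)$, can be written as

$$\Theta=\theta+\rho-\beta Y+\frac{qI}{\beta SY},\qquad\rho(t)=\int\beta S-\frac1Y\int mI, \tag{15}$$

where $\theta=\tilde\alpha_2-2\mu-\gamma$ and $q=\tilde\alpha_1+m(m-\tilde\alpha_2)$. The gains selected in [13, Theorem 6] to make it nonnegative require $\mu$ to be bounded. They correspond to

$$q=0,\qquad\theta=3\sup\mu+2\sup\gamma-2\mu-\gamma+N\beta . \tag{16}$$

We keep $q=0$, allow any bounded measurable $\theta$, and saturate at zero:

$$\Theta=\max(0,\ \theta+\rho-\beta Y). \tag{17}$$

For a bounded function $h$, define

$$k_h(b)=\int_0^b\beta(\zeta)P(\zeta)e^{-\int_0^\zeta h}E(\zeta,b)\,d\zeta,\qquad\mathcal R(h)=\int k_h .$$

Let $\omega$ be the unique real root of $\int k_\theta(b)e^{-\omega b}db=1$. It has the sign of $\mathcal R(\theta)-1$.

### 4.2 Stabilizing law

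**Theorem 1. Eradication for the exact closed loop.** *Let $\beta(a,b)=\beta(a)$ and let $\theta$ be bounded.*

*(i) From every initial state, System (1), (17) has a unique global nonnegative solution, and*
$$Y(t)\le e^{(\beta_+N+|\omega|)L}\,Y(0)\,e^{\omega t},\qquad t\ge0 .$$

*(ii) If $\mu$ is bounded and the gains are given by (16), then laws (15) and (17) coincide and $\omega<-\inf\gamma\le0$. The conjecture of [13] thus holds for these gains.*

*(iii) If $P(L)=0$ and $\inf\theta>0$, then $Y(t)\to0$ for every initial state if and only if $\mathcal R(\theta)<1$.*

*Proof.* (i) Law (17) is bounded by $\|\theta\|_\infty+\beta_+N$. It satisfies (10) with $p=\infty$ because $mP$ is integrable, so Lemma 2 applies.

By (5), $\rho\ge\dot Y/Y$, and hence $\Theta+\Lambda\ge\theta+\dot Y/Y$. Formula (6) gives

$$S(t,a)\,Y(t)\le P(a)e^{-\int_0^a\theta}\,Y(t-a),\qquad a\le t .$$

By (7), $I(t,b)\le k_\theta(b)Y(t-b)$ for $b\le t$. The continuous function $F(t)=e^{-\omega t}Y(t)$ therefore satisfies

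$$F(t)\le\int k_\theta(b)e^{-\omega b}F(t-b)\,db,\qquad t\ge L .$$

The weight is a probability density, so there can be no first time at which $F$ reaches a given level above $\max_{[0,L]}F$. By (5), this maximum is at most $e^{(\beta_+N+|\omega|)L}Y(0)$.

(ii) We have $\rho\ge-\sup\mu-\sup\gamma$, $Y\le N$ and $\theta\ge\sup\mu+\sup\gamma+N\beta$. The saturation is therefore inactive. Since $\theta\ge\gamma+N\beta$, identity (2) gives

$$k_\theta(b)\le P(b)e^{-\int_0^b\gamma}\int_0^b\beta(\zeta)e^{-N\int_0^\zeta\beta}d\zeta<\frac{P(b)}N\,e^{-b\inf\gamma}.$$

Thus $\int k_\theta(b)e^{b\inf\gamma}db<1$, which means that $\omega<-\inf\gamma$.

(iii) Sufficiency follows from (i). Suppose that $\mathcal R(\theta)\ge1$. The continuous function $\bar Y\mapsto\mathcal R(\max(\theta,\bar Y\beta))$ equals $\mathcal R(\theta)$ for small $\bar Y>0$. It is less than $1$ at $\bar Y=N$, because $h\ge N\beta$ implies $k_h<P/N$ as in (ii). It therefore equals $1$ at some $\bar Y>0$.

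Put $h=\max(\theta,\bar Y\beta)$, $S=Pe^{-\int_0^ah}$ and $I=\bar Yk_h$. Then $\int I=\bar Y$ and $I'=-mI+\bar Y\beta S$. Moreover $(s+i)'\le0$, so $S+I\le P$ and $I(L)=0$. Integrating the equation for $I$ gives $\rho=0$, and hence $\Theta+\Lambda=h$. This state is a closed-loop equilibrium with $Y=\bar Y>0$. $\square$

**Remark 1.** A condition on the gains is also needed when $\mu$ is bounded, contrary to the discussion in [13, Section 5.3]. If $\mathcal R(0)>1$, choose $\bar Y>0$ with $\mathcal R(\bar Y\beta)=1$. The construction above with $h=\bar Y\beta$ gives an endemic equilibrium without vaccination. Let $\bar\rho$ be the value of $\rho$ there. For $q=0$ and $\theta=\bar Y\beta-\bar\rho$, law (15) vanishes at this state, and the infection persists.

## 5 Closed-loop stabilization by output feedback

We return to general kernels, impose (3), and assume that

$$\lambda_U<0<\lambda_0 . \tag{18}$$

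The right inequality says that the basic reproduction number exceeds $1$. The left one is necessary for exponential eradication by Corollary 1.

### 5.1 Feedback design

The only measurement is

$$y(t)=e^{n(t)}\,Y(t-d(t)),\qquad t\ge t_0, \tag{19}$$

where $n$ and $d$ are unknown measurable functions with $|n|\le\bar n$ and $0\le d\le\bar d<t_0$. This covers a varying reporting rate, reporting delays and sampled data. The bound $\bar n$ need be neither small nor known.

Choose a target rate $\sigma>0$ and any $u_0\in[0,U]$. The vaccination law is $\Theta(t,\cdot)=\Theta_{u(t)}$, where $u(t)=u_0$ for $t<t_0$ and, for $t\ge t_0$,

$$
\begin{aligned}
u(t)&=\operatorname{sat}\Big(w(t)+\frac{\hat z(t)^3}{t}\Big),\\
w(t)&=\frac2{t^2}\int_0^t\tau\,u(\tau)\,d\tau,\qquad
\hat z(t)=\log\frac{y(t)}{y(t_0)}+\sigma(t-t_0).
\end{aligned}\tag{20}
$$

Here $\operatorname{sat}$ is the projection onto $[0,U]$. The law thus adjusts a single quantity, the upper age limit $A(u(t))$ of the campaign. The term $w$ is a weighted mean of past decisions, and $\hat z$ measures the lag behind the target decay. The cube dominates unknown constants, as in nonlinear damping [7]. None of $\beta,\gamma,\mu,B,L$ enters (20).

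Set $\sigma^\star=\min(\sigma,-\lambda_U)$. By (13) and (18), there is a unique $u^\star\in(0,U]$ with $\lambda_{u^\star}=-\sigma^\star$. Neither number is known to the controller.

### 5.2 Stabilizing law

**Theorem 2. Eradication at the exact rate.** *Assume (18) and (19). From every initial state, System (1), (20) has a unique global nonnegative solution, and its input is admissible. With constants independent of the initial state and of the signals $n$ and $d$,*

$$Y(t)\le C\,Y(0)e^{-\sigma^\star t}\quad(t\ge0),\qquad Y(t)\asymp Y(t_0)e^{-\sigma^\star t}\quad(t\ge t_0), \tag{21}$$

$$|u(t)-u^\star|\le\frac Ct\quad(t\ge t_0),\qquad\sup_{a<L}\Big|\log\frac{S(t,a)}{S_{u^\star}(a)}\Big|\le\frac Ct\quad(t\ge t_0+L). \tag{22}$$

*In particular, if some admissible input keeps $e^{\sigma t}Y(t)$ bounded from some initial state, then law (20) does so from every initial state.*

*Proof.* The mean $w$ takes values in $[0,U]$ and solves
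$$\dot w=\frac2t\Big(\operatorname{sat}\big(w+\hat z^3/t\big)-w\Big),\qquad w(t_0)=u_0 .$$
While $\varepsilon\le Y\le N$ and $t\le T$, the signal $\hat z^3$ is Lipschitz with respect to the past of $Y$. Grönwall's inequality then gives (10) with $p=1$, so Lemma 2 applies.

Define the true lag
$$z(t)=\log\frac{Y(t)}{Y(t_0)}+\sigma(t-t_0).$$
It is continuous, and $z(t_0)=0$. Lemma 4(a), with $t_*=t_0-\bar d$, gives $|\hat z-z|\le C_0$ for a constant $C_0$.

*Step 1: $Y$ is integrable.* If $z(t)>(Ut)^{1/3}+C_0$, then $u(t)=U$. Given $t\ge t_0$, let $t_1$ be the last time in $[t_0,t]$ with $z(t_1)\le(Ut_1)^{1/3}+C_0$. Lemma 4(b) with $v=U$ gives

$$\log\frac{Y(t)}{Y(t_0)}\le z(t_1)-\sigma(t_1-t_0)+\lambda_U(t-t_1)+C\le-\sigma^\star t+(Ut)^{1/3}+C .$$

Since $Y\le N$, it follows that $\int_0^\infty Y\le C$. The integral in Lemma 4(c) can now be absorbed into the constant.

*Step 2: the case $\sigma>-\lambda_U$.* Here $u^\star=U$. Lemma 4(c) gives $z(t)\ge(\sigma+\lambda_U)(t-t_0)-C$. Hence $u=U$ after a time $T_1\le C$, and the first estimate in (22) follows. The second relation in (21) follows from Lemma 4(a) on $[t_0,T_1]$ and from Lemma 4(b), (c) after $T_1$.

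*Step 3: a conditional estimate when $\sigma\le-\lambda_U$.* Now $\lambda_{u^\star}=-\sigma$. Let $\delta\ge0$ and $t_0\le t_1<t_2$. Lemma 4 with $v=u^\star\pm\delta$, together with (13), gives for either sign

$$\pm(u-u^\star)\ge\delta\ \text{ on }(t_1,t_2)\quad\Longrightarrow\quad\pm\big(z(t_2)-z(t_1)\big)\le C-c\,\delta\,(t_2-t_1). \tag{23}$$

The premise guarantees that $v\in[0,U]$. The variable $x=t(w-u^\star)$ satisfies $|x(t_0)|\le t_0U$ and

$$\dot x=2(u-u^\star)-\frac xt,\qquad u=\operatorname{sat}\Big(u^\star+\frac{x+\hat z^3}t\Big). \tag{24}$$

Suppose that $|x|\le\kappa$ on an interval $[t_0,t_2]$, where $\kappa\ge1$. On this interval, $\pm z>\kappa^{1/3}+C_0$ implies $\pm(u-u^\star)\ge0$. Applying (23) with $\delta=0$ from the last crossing of this level gives $|z|\le\kappa^{1/3}+C$. Thus, on $[t_0,t_2]$ and with constants independent of $\kappa$,

$$|z|\le C\kappa^{1/3},\qquad|\hat z^3-z^3|\le C\kappa^{2/3},\qquad|u-u^\star|\le\frac{C\kappa}t,\qquad|\dot x|\le\frac{C\kappa}t . \tag{25}$$

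*Step 4: $x$ is bounded when $\sigma\le-\lambda_U$.* Let $\kappa>\max(1,4t_0U)$ be large, and suppose that $|x|$ first reaches $\kappa$ at time $t_2$. We treat the case $x(t_2)=\kappa$. The other case is symmetric, with $w\ge0$ in place of $w\le U$. Consider the continuous function $X=x+z^3$.

There are times $t<t_2$, arbitrarily close to $t_2$, at which (24) holds with $\dot x>0$ and $x>0$. At these times $u-u^\star>x/(2t)>0$, and therefore
$$x+\hat z^3\ge t(u-u^\star)>x/2 .$$
By (25) and continuity, $X(t_2)\ge\kappa/2-C\kappa^{2/3}\ge\kappa/3$ for large $\kappa$. Since $X(t_0)<\kappa/4$, there is a last time $t_1<t_2$ with $X(t_1)=\kappa/4$.

On $[t_1,t_2]$ we have $x+\hat z^3\ge\kappa/5$ for large $\kappa$. Moreover $u^\star+\kappa/t_2=w(t_2)\le U$. Hence $u\ge u^\star+\kappa/(5t_2)$ on this interval despite the saturation, and (23) yields

$$z(t_2)-z(t_1)\le C-c\,\kappa\,\frac{t_2-t_1}{t_2}. \tag{26}$$

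The left-hand side is at least $-C\kappa^{1/3}$. So $(t_2-t_1)/t_2\le C\kappa^{-2/3}$, and in particular $t_1\ge t_2/2$ for large $\kappa$. The bound on $\dot x$ in (25) then gives $x(t_2)-x(t_1)\le C\kappa^{1/3}$.

Inequality (26) also gives $z(t_2)\le z(t_1)+C$, so that $z(t_2)^3-z(t_1)^3\le C\kappa^{2/3}$. Adding the two estimates,

$$\frac\kappa{12}\le X(t_2)-X(t_1)\le C\kappa^{2/3}.$$

This is impossible once $\kappa$ exceeds a constant. Hence (25) holds on $[t_0,\infty)$ with a fixed $\kappa$, that is, $|z|\le C$ and $|u-u^\star|\le C/t$.

*Step 5: conclusion.* In both cases, the second relation in (21) and the first estimate in (22) are proved. The first estimate in (21) follows, since (5) gives $Y\le CY(0)$ on $[0,t_0]$.

Let $t\ge t_0+L$ and $v_\pm=\operatorname{sat}(u^\star\pm C/t)$, with $C$ large enough. During $[t-L,t]$, both $\Theta$ and $\Theta_{u^\star}$ lie between $\Theta_{v_-}$ and $\Theta_{v_+}$. By (6),
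$$\Big|\log\frac{S(t,a)}{S_{u^\star}(a)}\Big|\le v_+-v_-+\beta_+\int_{t-L}^tY\le\frac Ct .$$
The last assertion of the theorem follows from Corollary 1. $\square$

### 5.3 Effort analysis

Permanent vaccination at full capacity also eradicates the disease without any knowledge of the model. It remains to show that law (20) uses only what the target requires. Define the effort of an input by

$$J_\Theta(T)=\int_0^T\!\!\int_0^L\Theta(t,a)\,da\,dt .$$

For law (20), $J_\Theta(T)=\int_0^Tu$, so (22) bounds the excess over $u^\star T$ by a multiple of $\log T$. In fact the excess is bounded, and no input with the same decay gains more than a constant.

**Theorem 3. Minimal effort up to an additive constant.** *Assume (18) and (19).*

*(i) Law (20) satisfies $|J_\Theta(T)-u^\star T|\le C$ for all $T\ge0$ and all initial states.*

*(ii) Let $\Theta$ be any admissible input, with arbitrary dependence on time and age, such that $e^{\sigma^\star t}Y(t)$ is bounded from some initial state. Then*
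$$\inf_{T\ge0}\big(J_\Theta(T)-u^\star T\big)>-\infty .$$

*Proof.* Take $v=u^\star$ in Lemma 3 and omit this index. Write $S^\star=S_{u^\star}$ and $\Theta^\star=\Theta_{u^\star}$. Rescale $\psi$ and $\chi$ so that $\int\psi\phi=1$, and put

$$Q(a,b)=\psi(a)S^\star(a)\beta(a,b)\phi(b),\qquad\pi(a)=\int Q(a,b)\,db,\qquad g(a)=\int_a^L\pi .$$

By (11) and (12),

$$\int Q(a,b)\,da=(\chi\phi)(b),\qquad(\psi\phi)'=\pi-\chi\phi,\qquad Q(a,b)\ge c\,(\psi\phi)(a)\,(\chi\phi)(b). \tag{27}$$

The function $g$ is Lipschitz and decreasing, and $g^\star:=g(A(u^\star))>0$.

*Step 1: an identity for every admissible input.* For $t\ge T_0:=t_0+L$, define

$$j=\frac I\phi,\qquad\eta=\frac S{S^\star},\qquad\xi(t,a,b)=\eta(t,a)\frac{j(t,b)}{j(t,a)},\qquad Z=\int\psi\phi\log j .$$

By (8), (12) and Lemma 4(a), $j(t,a)\asymp Y(t)$. Hence $\xi\asymp1$ and $Z=\log Y+O(1)$. The function $\psi\phi\log j$ vanishes at both end ages, and

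$$D(\psi\phi\log j)=(\pi-\chi\phi)\log j-\sigma^\star\psi\phi+\frac{\psi\Lambda S}j-\pi .$$

By (27), the first term integrates to $\iint Q\,(\log\eta(t,a)-\log\xi)$. The last two terms integrate to $\iint Q\,(\xi-1)$. Therefore

$$\dot Z=-\sigma^\star+\int\pi\log\eta+\Xi,\qquad\Xi:=\iint Q\,(\xi-1-\log\xi)\ge0 . \tag{28}$$

By (6), $\log\eta(t,a)=-\int_0^aF(t-a+\zeta,\zeta)\,d\zeta$, where $F=\Theta-\Theta^\star+\Lambda$ is bounded. A time shift of size at most $L$ changes a time integral of $F$ by $O(1)$. Fubini's theorem thus gives

$$\int_{T_0}^T\!\!\int\pi\log\eta\,da\,dt=-\int_{T_0}^T\!\!\int gF\,da\,dt+O(1).$$

Next, write

$$\int g\,(\Theta-\Theta^\star)=g^\star\big(\|\Theta(t)\|_1-u^\star\big)-W,\qquad W:=\int(g^\star-g)(\Theta-\Theta^\star).$$

Below age $A(u^\star)$, we have $g\ge g^\star$ and $\Theta\le M=\Theta^\star$. Above it, we have $g\le g^\star$ and $\Theta\ge0=\Theta^\star$. Hence $W\ge0$. Integrating (28) and using $\Lambda\le\beta_+Y$, we obtain for $T\ge T_0$

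$$g^\star\big(J_\Theta(T)-u^\star T\big)=\int_{T_0}^T(W+\Xi)\,dt-\log\frac{e^{\sigma^\star T}Y(T)}{Y(T_0)}+O\Big(1+\int_0^TY\Big). \tag{29}$$

Under the hypothesis of (ii), $Y$ is integrable and the logarithm is bounded above. Since $W,\Xi\ge0$, statement (ii) follows.

*Step 2: the closed loop.* For law (20), the last two terms of (29) are $O(1)$ by (21). The difference $\Theta-\Theta^\star$ is supported between the ages $A(u)$ and $A(u^\star)$. Since $g$ and $A$ are Lipschitz,
$$W\le C|u-u^\star|^2\le C/t^2 .$$
It remains to bound the integral of $\Xi$.

Let $V=\int\psi I=\int\psi\phi\,j$. Subtracting (28) from (14) gives

$$\frac d{dt}(\log V-Z)+\Xi=\int\pi\,(\eta-1-\log\eta)+\iint Q\,\big(\eta(t,a)-1\big)\Big(\frac{j(t,b)}V-1\Big).$$

By (22), $|\eta-1|\le C/t$. The right-hand side is therefore at most
$$\frac C{t^2}+\frac Ct\int\chi\phi\,\Big|\frac jV-1\Big| .$$
Now $V$ is the mean of $j$ for the probability density $\psi\phi$, and $j\asymp V$. The lower bound in (27) gives

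$$
\begin{aligned}
\int\chi\phi\,\Big|\frac jV-1\Big|
&\le\frac1V\iint(\psi\phi)(a)\,(\chi\phi)(b)\,|j(t,b)-j(t,a)|\\
&\le C\iint Q\,\Big(|\xi-1|+\frac1t\Big)\le C\Big(\sqrt\Xi+\frac1t\Big).
\end{aligned}
$$

The last step uses the Cauchy–Schwarz inequality and the bound $(\xi-1)^2\le C(\xi-1-\log\xi)$, valid because $\xi\asymp1$. By Young's inequality,

$$\frac d{dt}(\log V-Z)+\frac\Xi2\le\frac C{t^2}.$$

As $\log V-Z=O(1)$, we get $\int_{T_0}^\infty\Xi\le C$. Then (29) gives (i) for $T\ge T_0$, and the case $T\le T_0$ is immediate. $\square$

### 5.4 Design procedure

The designer supplies the capacity $M$, a target $\sigma$, an initial level $u_0$ and a starting time $t_0$ larger than the reporting delay. No gain has to be tuned.

**Remark 2.** Every target is attainable if the capacity is large enough and vaccination can start at birth. Take $M=M_0\mathbf 1_{[0,a_1]}$ and let $M_0\to\infty$. Then $S_U\to0$ a.e., so the row integrals of $K_\lambda$ for $v=U$ tend uniformly to $0$ for each fixed $\lambda$. Hence $r_U(\lambda)\to0$ and $\lambda_U\to-\infty$.

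## 6 Conclusion and Perspectives

The exact closed loop of the linearizing law was analyzed in Theorem 1. The positivity-preserving gains of [13] give global exponential eradication. For $q=0$, $P(L)=0$ and bounded gains $\theta$ with $\inf\theta>0$, the law saturated at zero eradicates the disease precisely when $\mathcal R(\theta)<1$.

Under (18), Theorem 2 removes the need for the state, for the model parameters and for the special form of the kernel. It also enforces a capacity constraint and assigns any attainable decay rate. By Theorem 3, not knowing the model costs only a bounded amount of effort over the whole infinite horizon.

Several extensions are not covered. The effort $J_\Theta$ integrates the vaccination rate and differs from the number of doses $\iint\Theta S$. For costs of the latter type, the best stationary ages of vaccination depend on the model [9], so an optimal model-free law would have to learn them as well. Kernels that vanish on part of the age domain, waning immunity and unbounded measurement noise would also require new arguments.

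## References

[1] J. Clairambault, S. Gaubert and B. Perthame. An inequality for the Perron and Floquet eigenvalues of monotone differential systems and age structured equations. *C. R. Math.*, 345:549–554, 2007.

[2] H. Inaba. Threshold and stability results for an age-structured epidemic model. *J. Math. Biol.*, 28:411–434, 1990.

[3] H. Inaba. *Age-Structured Population Dynamics in Demography and Epidemiology*. Springer, 2017.

[4] I. Karafyllis and M. Krstic. Stability of integral delay equations and stabilization of age-structured models. *ESAIM Control Optim. Calc. Var.*, 23, 2017. arXiv:1609.09437.

[5] W. O. Kermack and A. G. McKendrick. A contribution to the mathematical theory of epidemics. *Proc. R. Soc. Lond. A*, 115:700–721, 1927.

[6] C. Kitsos, G. Besançon and C. Prieur. High-gain observer design for a class of quasi-linear integro-differential hyperbolic systems: application to an epidemic model. *IEEE Trans. Automat. Control*, 67, 2022.

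[7] M. Krstic, I. Kanellakopoulos and P. Kokotovic. *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[8] P. Michel, S. Mischler and B. Perthame. General relative entropy inequality: an illustration on growth models. *J. Math. Pures Appl.*, 84:1235–1260, 2005.

[9] J. Müller. Optimal vaccination patterns in age-structured populations. *SIAM J. Appl. Math.*, 59:222–241, 1998.

[10] H. H. Schaefer. *Banach Lattices and Positive Operators*. Springer, 1974.

[11] C. Sonveaux, M. Dumont, M. Fiacchini and M. Ajami. An age-structured vaccination strategy for epidemic containment: a model predictive control approach. arXiv:2602.14758, 2026.

[12] C. Sonveaux, C. Prieur, G. Besançon and J. J. Winkin. Observer-based output feedback for an age-structured SIRD model. Preprint.

[13] C. Sonveaux and J. J. Winkin. State feedback control law design for an age-dependent SIR model. arXiv:2205.08140, 2022. Statement numbers refer to the version of May 2022.

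[14] L. Walsh, M. Ye, B. D. O. Anderson and Z. Sun. Decentralised adaptive-gain control for eliminating epidemic spreading on networks. arXiv:2305.16658, 2023.

## Appendix A. Notation summary

| Symbol | Interpretation |
|---|---|
| $P$, $N$ | Age density and size of the total population |
| $Y$, $y$ | Number of I-individuals and its measurement |
| $\Lambda$ | Force of infection |
| $M$, $U$ | Vaccination capacity and its integral over age |
| $\Theta_v$, $S_v$ | Profile of effort $v$ and its disease-free density |
| $\lambda_v$, $\phi_v$, $\psi_v$ | Growth rate under $\Theta_v$, with direct and adjoint eigenfunctions |
| $\theta$, $\omega$ | Gain of the linearizing law and exponent in its decay estimate |
| $\sigma$, $\sigma^\star$ | Target and achieved decay rates |
| $u$, $u^\star$ | Applied effort per unit time and its limit |
| $J_\Theta(T)$ | Effort accumulated up to time $T$ |
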